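\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathbf{R}_D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\poly}{\operatorname{poly}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator*{\Esp}{\mathbf{E}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On Learning Multiclass and Multi-label Majority Votes\\ under Bounded Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laviolette et al.~\cite{LMRR} introduced the $\omega$-margin in the hope of obtaining learning algorithms for majority votes with complex outputs. We show that it leads to algorithms with the same noise tolerance as in binary classification. Suppose that some weighting of the voters has a positive $2$-margin, and that each label is corrupted, in an arbitrary instance-dependent way, with probability at most $\eta<1/2$. Then a weighted majority vote of risk $\eta+\varepsilon$ can be learned in polynomial time, for every input distribution and every output space. Neither the time nor the sample size depends on the number of classes. The proof rests on a new risk bound that involves triples of voters. For every $\omega>2$, a positive $\omega$-margin admits no such bound of any fixed order.
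\end{abstract}

\section{Introduction}

Boosting~\cite{FS} and random forests~\cite{Breiman} predict by a weighted vote, and a central problem in the theory of such votes is the choice of the weights. The PAC-Bayesian answer is to minimize a bound on the risk, such as the $\mathcal C$-bound of Lacasse et al.~\cite{Lacasse}, on which the MinCq algorithm~\cite{MinCq} is based. Laviolette et al.~\cite{LMRR} carried this bound over to multiclass and multi-label outputs. Since the multiclass margin contains a maximum over the classes, they proposed a linear substitute, the $\omega$-margin, which compares the weight of the correct class with $1/\omega$. Their stated aim was to obtain learning algorithms, with guarantees, for complex outputs. Other second-order bounds and minimization procedures have followed~\cite{Masegosa,Wu,Viallard}. These methods certify the vote that they find. They do not promise to find a good vote whenever there is one.

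Without noise, linear programming keeps that promise. With noise, the question is difficult even for two classes. In the bounded, or Massart, noise model~\cite{Massart}, each label is wrong with an instance-dependent probability of at most $\eta<1/2$. Diakonikolas et al.~\cite{DGT} solved a long-standing problem by learning halfspaces in this model to risk $\eta+\varepsilon$, in polynomial time and for every input distribution. Chen et al.~\cite{CKMY} obtained a halfspace as output. For margin $\gamma$, about $1/(\gamma\varepsilon)^2$ examples suffice~\cite{CKST,DZ}. Efficient statistical query algorithms cannot guarantee a risk below $\eta$~\cite{DK,NT}.

Much less is known for more classes. Diakonikolas et al.~\cite{DMRT} proved superpolynomial statistical query lower bounds for multiclass linear classifiers under certain class-dependent noises. Recent noise-tolerant algorithms restrict the input distribution~\cite{DIM,AZ}. Running a binary learner for each class does not solve the problem: if every label has frequency below $\eta$, all these learners may answer ``no'' on every input.

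In this work, we prove that the binary guarantee extends to every output space as soon as the target vote has a positive $2$-margin (Theorem~\ref{th:main}). The algorithm runs in polynomial time and returns a weighted vote of the original voters. If the $2$-margin is at least $\gamma$, then for fixed $\eta$ about $\KL/(\gamma\varepsilon)^2$ examples suffice, where $\KL$ is the divergence between the target weights and a prior. We know of no published guarantee of this kind for votes among more than two classes. The key is a cubic score that sums to zero over the classes, and therefore cannot answer ``no'' for all of them.

We also treat larger values of $\omega$ when the correct class is the only one above the threshold, which covers one-versus-all linear classifiers. Without this uniqueness, $\omega=2$ is the exact limit for bounds of our type (Theorem~\ref{th:limit}).

Section~\ref{sec:binary} recalls the inequality behind the binary algorithms. Sections~\ref{sec:multi} and~\ref{sec:label} treat the multiclass and multi-label settings, and Section~\ref{sec:conclu} concludes.

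\section{Bounded Noise in Binary Classification}
\label{sec:binary}

In this section, we fix the notation and recall the binary inequality, in a form that applies to any yes-or-no question about the label.

Let $X$ be an input space, $Y$ a finite or countable output space, and $\Hcal$ a set of $n$ voters from $X$ to $Y$. For a distribution $\rho$ on $\Hcal$ and a distribution $D$ on $X\times Y$, let
\[
p_\rho(c\,|\,x)=\Esp_{h\sim\rho}\I(h(x)=c),\qquad
B_\rho(x)=\argmax_{c\in Y}p_\rho(c\,|\,x),\qquad
\RD(B_\rho)=\Prob_{(x,y)\sim D}(B_\rho(x)\ne y),
\]
where ties are broken by a fixed rule. In running times, evaluating a voter and comparing two outputs each count as one operation. Numerical parameters are rational and known to the learner, and the polynomial dependence on their bit size is left implicit.

\begin{definition}[the bounded noise]
The distribution $D$ has $\eta$-bounded noise with respect to $f:X\to Y$ if $\Prob(y\ne f(x)\,|\,x)\le\eta$ for every $x$. We assume $0<\eta<1/2$ and write $\beta=1-2\eta$.
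\end{definition}

Nothing is assumed about the distribution of $x$, or about which wrong labels occur. The function $f$ will be the vote of an unknown \emph{target} $\rho^*$.

Our learners maintain a distribution $\sigma$ on $k$-tuples of voters, which need not be a product. We always denote its first marginal by $\rho$, and we set $\sigma^*=(\rho^*)^{\otimes k}$. For $F:\Hcal^k\to\R$, we write $\sigma[F]$ for the mean of $F$ under $\sigma$. When $x$ is fixed, we abbreviate
\[
p_c=p_\rho(c\,|\,x),\qquad p^*_c=p_{\rho^*}(c\,|\,x),\qquad q_c=\Prob(y=c\,|\,x),\qquad q(A)=\sum_{c\in A}q_c,\qquad f=f(x).
\]
A \emph{direction} is a family $g=(g_y)_{y\in Y}$ of real functions on $\Hcal^k$. Its gain at $x$ is
\[
\gain(g)=\sum_{y\in Y}q_y\,\big(\sigma^*[g_y]-\sigma[g_y]\big).
\]
The gain is linear in $g$. When it is positive, the direction points on average from $\sigma$ towards $\sigma^*$.

\begin{definition}[the tests]
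A test at $x$ is a pair $(A,F)$, with $A\subseteq Y$ and $F:\Hcal^k\to\R$, such that $\sigma^*[F]\ge0$ if $f\in A$ and $\sigma^*[F]\le0$ if $f\notin A$. It has margin $\gamma$ if $|\sigma^*[F]|\ge\gamma$.
\end{definition}

If $(A,F)$ is a test, then so is its negation $(Y\setminus A,-F)$. The next lemma is a pointwise form of the separation lemma of Chandrasekaran et al.~\cite{CKST}, which builds on~\cite{DGT,CKMY}.

\begin{lemma}[the binary inequality of~\cite{CKST}]
\label{lem:binary}
Let $(A,F)$ be a test with margin $\gamma>0$, and suppose that $\sigma[F]\ge0$. Then the direction
\[
\Gamma(A,F)_y=\big(\I(y\in A)-1+\eta\big)\,\frac{F}{\sigma[F]+\gamma}
\]
has gain at least $1-\eta-q(A)$.
\end{lemma}
\begin{proof}
The gain is the product of $q(A)-1+\eta$ and $(\sigma^*[F]-\sigma[F])/(\sigma[F]+\gamma)$. If $f\in A$, the first factor is nonnegative and the second is at least $-1$. If $f\notin A$, the first factor is negative and the second is at most $-1$.
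\end{proof}

With two classes, one takes $k=1$, $A=\{B_\rho(x)\}$ and $F(h)=\I(h(x)\in A)-1/2$. The mean gain is then at least $\RD(B_\rho)-\eta$, so a vote whose risk exceeds $\eta$ can be moved towards the target. This uses the fact that some class has at least half of the weight, which fails from three classes on.

\section{Learning Majority Votes for Multiclass Classification}
\label{sec:multi}

In this section, the output space is arbitrary. We first define the kind of risk bound that we need, then prove two such bounds and turn them into algorithms.

\subsection{Margins and Certificates}

\begin{definition}[the $\omega$-margin and $\omega$-separation]
For $\omega\ge2$, the $\omega$-margin of~\cite{LMRR} is $M_{\rho,\omega}(x,y)=p_\rho(y\,|\,x)-1/\omega$. We say that $\rho^*$ $\omega$-separates $f$ with margin $\gamma>0$ if, for every $x$ and every $c\neq f(x)$,
\[
M_{\rho^*,\omega}(x,f(x))\ge\gamma\qquad\text{and}\qquad M_{\rho^*,\omega}(x,c)\le-\gamma .
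\]
\end{definition}

For $\omega=2$, the second inequality follows from the first. By the minimax theorem, the existence of a target with positive $2$-margin is the weak learning condition of AdaBoost.M1~\cite{FS}: under every distribution on $X$, some voter agrees with $f$ more than half of the time.

Note that the $\mathcal C$-bound for the $2$-margin~\cite[Theorem~5]{LMRR} requires a positive first moment. Under noise, the first moment for the target itself can be as low as $(1-\eta)\gamma-\eta/2$. We therefore use bounds of another kind. The name comes from the binary literature (see~\cite{CKST}).

\begin{definition}[the certificates]
\label{def:cert}
Fix a class of targets, a noise level $\eta$, and an efficiently computable loss $\ell_\rho(x,y)\in[0,1]$. A certificate of order $k$, size $W\ge1$ and range $B\ge1$ is a rule that computes in polynomial time, from $\sigma$ and the votes on $x$, a direction
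\begin{equation}
\label{eq:form}
g_y=e_y+\sum_{j}\big(\I(y\in A_j)-1+\eta\big)F_j
\end{equation}
with the following properties.
\begin{enumerate}
\item The sum has at most $W$ terms, and $\sum_j|\sigma[F_j]|\le W$. The functions $e_y$ are bounded in absolute value by $W$, and the functions $F_j$ and $g_y$ by $B$.
\item For every target in the class and every $\eta$-bounded noise, the pairs $(A_j,F_j)$ are tests, and
\begin{equation}
\label{eq:cert}
\Esp\big[\ell_\rho(x,y)\,\big|\,x\big]\ \le\ \eta+\gain(g).
\end{equation}
\end{enumerate}
\end{definition}

We write $L(\sigma)=\Esp_D\ell_\rho(x,y)$. If $\bar g$ is the mean of $g_y$ over $(x,y)\sim D$, then~\eqref{eq:cert} gives
\[
L(\sigma)\ \le\ \eta+\sigma^*[\bar g]-\sigma[\bar g]\ \le\ \eta+\max_{\Hcal^k}\bar g-\sigma[\bar g].
\]
The last expression is a risk bound in which the target no longer appears. The middle one shows how to improve $\sigma$. Each direction $\Gamma(A,F)$ is a single term of the sum~\eqref{eq:form}, with $|\sigma[F_j]|\le1$.

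\subsection{Risk Bounds in the Multiclass Setting}

For a fixed $x$ and a class $c$, define the \emph{cubic score}
\[
\psi_c(h_1,h_2,h_3)=\I\big(h_1(x)=h_2(x)\big)\,\Big(\I\big(h_1(x)=c\big)-\I\big(h_3(x)=c\big)\Big).
\]
It vanishes unless some voter votes for $c$. On every triple, we have
\begin{equation}
\label{eq:zero}
\sum_c\psi_c=0\qquad\text{and}\qquad\sum_c|\psi_c|\le2 .
\end{equation}
Its mean under the target is $\sigma^*[\psi_c]=p^*_c\,(p^*_c-\|p^*\|_2^2)$. This polynomial is known as the drift of the $3$-majority dynamics~\cite{Becchetti}. The next lemma shows that it has the sign pattern of the sum-to-zero coding of Lee et al.~\cite{LLW}.

\begin{lemma}
\label{lem:cubic}
If $1/2+\gamma\le p^*_f\le1-\gamma$, then $\sigma^*[\psi_f]\ge\gamma/4$, and $\sigma^*[\psi_c]\le0$ for every $c\ne f$. In particular, every pair $(\{c\},\psi_c)$ is a test.
\end{lemma}
\begin{proof}
For $c\neq f$, we have $\|p^*\|_2^2\ge 1/4+(p^*_c)^2\ge p^*_c$. For the class $f$, the inequality $\|p^*\|_2^2\le(p_f^*)^2+(1-p_f^*)^2$ gives
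\[
\sigma^*[\psi_f]\ \ge\ p_f^*\,(1-p_f^*)(2p_f^*-1)\ \ge\ (1-p^*_f)(p^*_f-1/2).
\]
The last two factors are both at least $\gamma$ and sum to $1/2$, so their product is at least $\gamma/4$.
\end{proof}

The upper bound on $p^*_f$ is a normalization, which we remove in the proof of Theorem~\ref{th:main}.

\begin{theorem}[the third-order bound]
\label{th:third}
Consider the targets such that $1/2+\gamma\le p_{\rho^*}(f(x)\,|\,x)\le1-\gamma$ for every $x$. For every $\eta<1/2$, the loss $\I(M_{\rho,2}(x,y)\le0)$ has a certificate of order $3$, size $3n+6/\beta$ and range $20/(\beta^2\gamma)$.
\end{theorem}
\begin{proof}
Let $\phi_c=\I(h_1(x)=c)-1/2$. Each pair $(\{c\},\phi_c)$ is a test with margin $\gamma$, and $\sigma[\phi_c]=p_c-1/2$.

Suppose first that $p_a>1/2$ for some class $a$. The loss is then $\I(y\ne a)$, and $g=\Gamma(\{a\},\phi_a)$ satisfies~\eqref{eq:cert} by Lemma~\ref{lem:binary}. Its size and range are within the stated bounds.

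Suppose now that $p_c\le1/2$ for every $c$. It suffices to find a direction of gain at least $1$. Let
\[
s_c=\sigma[\psi_c],\qquad P=\{c:s_c>0\},\qquad S=\sum_{c\in P}s_c ,
\]
so that $\sum_c|s_c|=2S$ by~\eqref{eq:zero}. Consider the three directions
\[
g^1_y=\sum_{c}\big(\I(y=c)-1+\eta\big)\psi_c,\qquad
g^2_y=\sum_{c\in P}\big(\I(y=c)-1+\eta\big)\psi_c,\qquad
g^3=\sum_{c\in P}s_c\,\Gamma(Y\setminus\{c\},-\phi_c).
\]
By~\eqref{eq:zero}, we have $g^1_y=\psi_y$. The numbers $\sigma^*[\psi_c]$ for $c\ne f$ are nonpositive and sum to $-\sigma^*[\psi_f]$, and $q_c\le\eta$ for these classes. Since $\sum_cq_cs_c\le S$, we get
\[
\gain(g^1)\ \ge\ (1-\eta)\,\sigma^*[\psi_f]-\eta\,\sigma^*[\psi_f]-S\ \ge\ \beta\gamma/4-S .
\]
By Lemma~\ref{lem:cubic}, $(q_c-1+\eta)\,\sigma^*[\psi_c]\ge0$ for every $c$. This gives the first inequality below, and Lemma~\ref{lem:binary} gives the second:
\[
\gain(g^2)\ge\sum_{c\in P}s_c\,(1-\eta-q_c),\qquad
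\gain(g^3)\ge\sum_{c\in P}s_c\,(q_c-\eta).
\]
The unknown probabilities $q_c$ cancel in the sum, so $\gain(g^2+g^3)\ge\beta S$. Hence
\[
g=\frac{g^1+(2/\beta)(g^2+g^3)}{\beta\gamma/4+S}
\]
has gain at least $1$.

It remains to check the first property of Definition~\ref{def:cert}. We have $|g^1_y|\le1$, $|g^2_y|\le2$ and $|g^3_y|\le S/\gamma$. Therefore
\[
|g_y|\ \le\ \frac{5/\beta+2S/(\beta\gamma)}{\beta\gamma/4+S}\ \le\ \frac{20}{\beta^2\gamma},
\]
and the same estimates bound each $F_j$. The direction has the form~\eqref{eq:form} with $e=0$ and at most $3n$ nonzero terms. Finally, $\sum_j|\sigma[F_j]|\le(2S+4S/\beta)/(\beta\gamma/4+S)\le6/\beta$.
\end{proof}

The argument can be read as follows. When no class has a majority, the linear scores reject every class. The cubic scores cannot do so, because they sum to zero. Either they are all small, and the label itself gives a useful direction, or they accept a class that the linear scores reject. The label then contradicts one of these two opposite answers, and noise alone cannot produce an error rate of one half.

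For larger $\omega$, a product of $\omega$-margins tells whether the correct class lies in a given set. This is the usual representation of a parity of halfspaces by a product (see, e.g.,~\cite{KOS}).

\begin{theorem}[the bound for $\omega$-separation]
\label{th:omega}
Consider the targets that $\omega$-separate $f$ with margin $\gamma$. For every $\eta<1/3$, the loss $\I(B_\rho(x)\ne y)$ has a certificate of order $k=\lceil6\eta\omega\rceil$, size $O(n+\omega/(1-3\eta))$ and range $O(\omega\gamma^{-k}/(1-3\eta))$.
\end{theorem}
\begin{proof}
Let $\theta=1/\omega$. For a list $A=(c_1,\dots,c_r)$ of distinct classes, with $1\le r\le k$, let
\[
\Phi_A=-\prod_{i=1}^r\big(\theta-\I(h_i(x)=c_i)\big).
\]
Then $\sigma^*[\Phi_A]=-\prod_i(\theta-p^*_{c_i})$, so $(A,\Phi_A)$ is a test with margin $\gamma^k$. Call $A$ \emph{accepted} if $\sigma[\Phi_A]>0$, and \emph{rejected} otherwise. Lemma~\ref{lem:binary}, applied to this test or to its negation, gives a direction $g^A$ bounded by $\gamma^{-k}$. Its gain is at least $1-\eta-q(A)$ if $A$ is accepted, and at least $q(A)-\eta$ if $A$ is rejected.

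The singleton $(c)$ is accepted exactly when $p_c>\theta$. If this holds for $c=B_\rho(x)$, we take $g=g^{(c)}$. Otherwise all singletons are rejected, and we look for a gain of at least $1$. Sort the classes that receive a vote by decreasing $p_c$. Cut this list into consecutive groups $A_1,A_2,\dots$ of $k$ classes, the last group being possibly shorter.

Suppose that some group is accepted, and let $A=(A',c)$ be its shortest accepted prefix. Then $A'$ is nonempty, and both $A'$ and $(c)$ are rejected. Hence
\[
\gain\big(g^A+g^{A'}+g^{(c)}\big)\ \ge\ (1-\eta-q(A))+(q(A')-\eta)+(q_c-\eta)\ =\ 1-3\eta ,
\]
and we divide this direction by $1-3\eta$.

Suppose finally that all groups are rejected. Let $\lambda_i=\max_{c\in A_i}p_c$. We have $\lambda_1\le\theta$ and $\lambda_{i+1}\le\frac1k\sum_{c\in A_i}p_c$, so $\sum_i\lambda_i\le\theta+1/k$. Thus
\[
\gain\Big(\sum_i\lambda_i\,g^{A_i}\Big)\ \ge\ \sum_cq_cp_c-\eta\,(\theta+1/k).
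\]
The direction $e_y=\I(h_1(x)=y)$ has gain $\sum_cq_c(p^*_c-p_c)\ge(1-\eta)\theta-\sum_cq_cp_c$. The sum of these two directions has gain at least $(1-2\eta)\theta-\eta/k\ge\theta/6$, and we multiply it by $6\omega$. In every case, the size and the range are as stated.
\end{proof}

\subsection{From the Risk Bounds to Learning Algorithms}

We give two algorithms, each of which works with any certificate. The first is the exponential weights algorithm~\cite{FS} on tuples of voters. Given a prior $\pi$ on $\Hcal$, it starts from $\sigma_1=\pi^{\otimes k}$. At step $t$, it draws $(x_t,y_t)\sim D$, computes the function $g_t=g_{y_t}$ given by the certificate for $\sigma_t$ and $x_t$, and sets $\sigma_{t+1}\propto\sigma_t\,e^{\lambda g_t}$.

\begin{theorem}[the PAC-Bayesian guarantee]
\label{th:ew}
Suppose that the loss has a certificate of order $k$ and range $B$, and let $0<\lambda\le1/(2B)$. With probability at least $1-\delta$,
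\[
\frac1T\sum_{t=1}^TL(\sigma_t)\ \le\ \eta+4\lambda B^2+\frac{k\,\KL(\rho^*\|\pi)+\ln(1/\delta)}{\lambda T}\,.
\]
\end{theorem}
\begin{proof}
We may assume that the divergence is finite. Let
\[
d_t=\KL(\sigma^*\|\sigma_t)-\KL(\sigma^*\|\sigma_{t+1})=\lambda\sigma^*[g_t]-\ln\sigma_t[e^{\lambda g_t}],
\]
so that $\sum_td_t\le k\,\KL(\rho^*\|\pi)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
e^{-d_t}=\sigma_t\big[e^{\lambda(g_t-\sigma^*[g_t])}\big]\ \le\ 1-\lambda\big(\sigma^*[g_t]-\sigma_t[g_t]\big)+4\lambda^2B^2 .
\]
By~\eqref{eq:cert}, the expectation of $e^{-d_t}$ given the past is at most $\exp(-\lambda(L(\sigma_t)-\eta-4\lambda B^2))$. Hence the exponential of $\sum_t\big(\lambda(L(\sigma_t)-\eta-4\lambda B^2)-d_t\big)$ has expectation at most $1$. Markov's inequality gives the result.
\end{proof}

The second algorithm depends on the range only through $\ln B$, and therefore tolerates exponentially small margins. It uses cutting planes, as in Chen et al.~\cite{CKMY}, together with the outlier removal idea of~\cite{BFKV,DV}.

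\begin{theorem}[the guarantee for small margins]
\label{th:ell}
Suppose that the noise is $\eta$-bounded, and that the loss has a certificate of order $k$, size $W$ and range $B$ for the noise level $\eta'=\eta+\varepsilon<1/2$. Then, with probability at least $1-\delta$, one can find $\sigma$ with $L(\sigma)\le\eta+5\varepsilon$ using $\poly(n^k,W,\ln B,1/\varepsilon,\ln(1/\delta))$ time and examples.
\end{theorem}
\begin{proof}
Let $N=n^k$, and view functions on $\Hcal^k$ as vectors of $\R^N$. Given $\sigma$, we construct from $m$ fresh examples a vector $G$ with $\|G\|_\infty\le mB$. We show that if $L(\sigma)>\eta+4\varepsilon$, then
\begin{equation}
\label{eq:cut}
\sigma^*[G]-\sigma[G]\ \ge\ \varepsilon m/2
\end{equation}
with probability at least $1-\delta'$. The parameters $m$ and $\alpha\in(0,1)$ are chosen below.

\emph{Construction.} Let $(A_{ij},F_{ij})_j$ be the tests that the certificate attaches to $x_i$. Start from $J=\{1,\dots,m\}$, and maintain the matrix
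\[
\Lambda=\mathrm{Id}+\sum_{i\in J}\sum_jF_{ij}F_{ij}^\top .
\]
As long as some $i\in J$ has a test with $F_{ij}^\top\Lambda^{-1}F_{ij}>\alpha^2$, delete $i$ from $J$. Each deletion multiplies $\det\Lambda$ by at most $1-\alpha^2$, and $1\le\det\Lambda\le(1+mWB^2)^N$ throughout. The number of deletions is thus at most $N\alpha^{-2}\ln(1+mWB^2)$, and we take $m$ large enough for this to be at most $\varepsilon m$. Let $G$ be the sum of the functions $g_{y_i}$ attached to the remaining examples.

\emph{No remaining test dominates.} Put $u_{ij}=\sigma^*[F_{ij}]$, $U=\sum|u_{ij}|$ and $V=(1+\sum u_{ij}^2)^{1/2}$, with sums over $i\in J$ and all $j$. By the Cauchy--Schwarz inequality and $\|\sigma^*\|_2\le1$,
\[
u_{ij}^2\ \le\ (F_{ij}^\top\Lambda^{-1}F_{ij})\,(\sigma^{*\top}\Lambda\,\sigma^*)\ \le\ \alpha^2V^2 .
\]
Hence $V^2-1\le\alpha VU$. Since $V\geq1$, this gives $V\le1+\alpha U$.

\emph{Concentration.} Suppose that $L(\sigma)>\eta+4\varepsilon$. By Hoeffding's inequality, $\sum_{i\le m}(\Esp[\ell_\rho\,|\,x_i]-\eta')\ge2\varepsilon m$ except with probability $e^{-2\varepsilon^2m}$. Condition on such inputs. The set $J$ depends only on the inputs, so $Z=\sigma^*[G]-\sigma[G]$ is a sum of independent terms $Z_i$, $i\in J$, with
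\[
|Z_i|\ \le\ b_i:=\sum_j|u_{ij}|+3W .
\]
We have two lower bounds on the mean $\mu$ of $Z$. First, \eqref{eq:cert} and the bound on the deletions give $\mu\ge\varepsilon m$. Second, the true noise level is $\eta$. So $q(A_{ij})-1+\eta'$ is at least $\varepsilon$ if $f(x_i)\in A_{ij}$, and at most $-\varepsilon$ otherwise. Since the pairs are tests, this gives $\mu\ge\varepsilon U-3Wm$. Together, the two bounds yield $U\le4W\mu/\varepsilon^2$. Therefore
\[
\Big(\sum_{i\in J} b_i^2\Big)^{1/2}\ \le\ \sqrt W\,V+3W\sqrt m\ \le\ \sqrt W\alpha U+4W\sqrt m\ \le\ \mu\left(\frac{4W^{3/2}\alpha}{\varepsilon^2}+\frac{4W}{\varepsilon\sqrt m}\right).
\]
By Hoeffding's inequality, $\Prob(Z<\mu/2)\le\exp(-\mu^2/(8\sum b_i^2))$. Choosing first $1/\alpha$ and then $m$ polynomially large in $N$, $W$, $\ln B$, $1/\varepsilon$ and $\ln(1/\delta')$, we obtain~\eqref{eq:cut}.

\emph{The algorithm.} Let $\Delta$ be the simplex of distributions on $\Hcal^k$, and run the central-cut ellipsoid method in its affine hull. If the center is outside $\Delta$, cut along a violated facet. If the center $\sigma$ is in $\Delta$, record it, construct $G$, and keep the halfspace $\{\sigma':\sigma'[G]\ge\sigma[G]\}$. Stop if $G$ is constant.

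Let $\kappa=\varepsilon/(8B)$. When~\eqref{eq:cut} holds, $G$ is not constant and the cut keeps the whole simplex $(1-\kappa)\sigma^*+\kappa\Delta$, because $|\sigma'[G]-\sigma^*[G]|\le2\kappa mB=\varepsilon m/4$ on this set. The ellipsoid method, run with polynomial precision, reduces the volume below that of this simplex within $T_0=\poly(N,\ln(1/\kappa))$ cuts~\cite[Section~3.2]{GLS}. We stop after $T_0$ cuts, and take $\delta'=\delta/(2T_0)$. With probability at least $1-\delta/2$, some recorded center must then satisfy $L(\sigma)\le\eta+4\varepsilon$. We return the recorded center with the smallest loss on $O(\varepsilon^{-2}\ln(T_0/\delta))$ further examples.
\end{proof}

We can now state the main result.

\begin{theorem}[the learning theorem]
\label{th:main}
Let $\Hcal$ be a set of $n$ voters with values in $Y$, and let $D$ have $\eta$-bounded noise with respect to $f$, where $\eta<1/2$. Suppose that some $\rho^*$ satisfies $M_{\rho^*,2}(x,f(x))>0$ for every $x$. Then, with probability at least $1-\delta$, one can find a distribution $\rho$ on $\Hcal$ such that
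\[
\RD(B_\rho)\ \le\ \Prob_{(x,y)\sim D}\big(M_{\rho,2}(x,y)\le0\big)\ \le\ \eta+\varepsilon ,
\]
with either of the following costs.
\begin{enumerate}
\item[(a)] The time and the number of examples are $\poly(n,1/\beta,1/\varepsilon,\ln(1/\delta))$.
\item[(b)] If the $2$-margin of $\rho^*$ is at least $\gamma$ and $\KL(\rho^*\|\pi)\le K$, the algorithm makes
\[
T=O\left(\frac{K+\ln(2/\delta)}{\beta^4\gamma^2\varepsilon^2}\right)
\]
updates, each with one example and $O(n^3)$ arithmetic operations. It then selects an iterate using $O(\varepsilon^{-2}\ln(T/\delta))$ further examples.
\end{enumerate}
Suppose instead that some $\rho^*$ $\omega$-separates $f$, with any positive margin, and that $\eta<1/3$. Then one can find $\rho$ with $\RD(B_\rho)\le\eta+\varepsilon$ in time $n^{O(1+\eta\omega)}\poly(\omega,1/(1-3\eta),1/\varepsilon,\ln(1/\delta))$.
\end{theorem}
\begin{proof}
We start with (b), and we may assume that $\gamma\le1/4$. Add a new class $\bot$ and a voter that always votes for it. Give this voter weight $\gamma$ in both $\rho^*$ and $\pi$, and scale the other weights by $1-\gamma$. The divergence does not increase. The weight of $f(x)$ now lies between $(1-\gamma)(1/2+\gamma)\ge1/2+\gamma/4$ and $1-\gamma$. So Theorem~\ref{th:third} applies with $\gamma/4$, and $B=80/(\beta^2\gamma)$.

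By Theorem~\ref{th:ew} with $\lambda=\varepsilon/(16B^2)$, some iterate has loss at most $\eta+\varepsilon/2$, with probability at least $1-\delta/2$. The selection step costs at most $\varepsilon/2$ more. We finally delete the added voter and renormalize, choosing any weights if none remain. This cannot decrease the weight of a class of $Y$.

For (a), the assumption is a finite system of inequalities $\rho^*(H)>1/2$, where each $H$ is a subset of $\Hcal$. Maximizing their smallest slack is a linear program in $n+1$ variables whose coefficients have constant size. Its optimum is positive, hence at least $2^{-\poly(n)}$ by Cramer's rule. So some target has such a margin $\gamma$ for the same function $f$. We add the voter $\bot$ as above and apply Theorems~\ref{th:third} and~\ref{th:ell} with accuracy $\min(\varepsilon/5,\beta/4)$. The size of the certificate does not depend on $\gamma$, and $\ln B$ is polynomial.

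The last statement follows in the same way from Theorems~\ref{th:omega} and~\ref{th:ell}, with accuracy $\min(\varepsilon/5,\,(1-3\eta)/6,\,1/\omega)$.
\end{proof}

With a uniform prior, one can take $K=\ln n$. If the noise rate is exactly $\eta$ at every $x$, then $\eta$ is the Bayes risk, however the wrong labels are chosen. In that case the learned vote disagrees with $f$ with probability at most $\varepsilon/\beta$.

The last statement covers one-versus-all linear classifiers on $\{-1,+1\}^d$ with $Q$ classes, for which $w_c\cdot x$ is positive if $c=f(x)$ and negative otherwise. Normalize so that $\|w_c\|_1=1$. For each class $c$, coordinate $i$, sign $s$ and $j\in\{1,2,3\}$, take a voter that outputs $c$ if $x_i=s$, and an auxiliary class $(c,j)$ otherwise. Give it weight $\max(0,s\,w_{c,i})/(3Q)$. Class $c$ then receives $(1+w_c\cdot x)/(2Q)$, and each auxiliary class at most $1/(3Q)$. This is $\omega$-separation with $\omega=2Q$. For fixed $Q$ and $\eta<1/3$, these classifiers are therefore learnable to risk $\eta+\varepsilon$ in polynomial time.

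\subsection{The Limit at $\omega=2$}

For $\omega>2$, Theorem~\ref{th:omega} requires the wrong classes to stay below the threshold. One could hope to assume only that the correct class wins the vote with a positive $\omega$-margin. The next theorem rules this out for certificates, already with three classes and arbitrarily small noise. Its proof adapts the divisibility argument that Minsky and Papert~\cite{MP} used for the conjunction of two majorities.

\begin{theorem}
\label{th:limit}
Let $Y=\{1,2,3\}$, $\omega>2$, $0<\eta<1/2$ and $k\ge1$. There is a finitely supported random pair $(p,y)$, where $p$ is a rational probability vector on $Y$ and $y\in Y$, such that:
\begin{enumerate}
\item the vector $p$ has a unique largest coordinate $f(p)$, and $p_{f(p)}>1/\omega$;
\item $\Prob(y\ne f(p)\,|\,p)\le\eta$, and $0<\Prob(y=c)<1/2$ for every $c$;
\item for every polynomial $P$ of degree at most $k$, $\Esp[P(p)\,|\,y]$ does not depend on $y$.
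\end{enumerate}
Consequently, for some $\gamma>0$, the loss $\I(B_\rho(x)\ne y)$ has no certificate of order $k$ for the targets in which $f(x)$ leads every other class by at least $\gamma$ and has $\omega$-margin at least $\gamma$.
\end{theorem}
\begin{proof}
Let $\nu=(\frac12-\frac\eta4,\frac12-\frac\eta4,\frac\eta2)$. Let $\Omega_c$ be the set of positive probability vectors whose coordinate $c$ exceeds both $1/\omega$ and the other two coordinates. Let $\Delta_c$ be the set of probability vectors $q$ with $q_c\ge1-\eta$. Let $\mathcal V$ be the finite-dimensional space of polynomial maps of degree at most $k$ from the plane $p_1+p_2+p_3=1$ to $\nu^\perp$. Each pair $(p,q)\in\Omega_c\times\Delta_c$ with $p$ rational defines the linear form $G\mapsto q\cdot G(p)$ on $\mathcal V$.

We claim that zero is a convex combination of these forms. Otherwise, by the separation theorem, some nonzero $G\in\mathcal V$ makes all of them nonnegative. By continuity, $G$ maps $\Omega_c$ into the closed cone
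\[
K_c=\{z\in\nu^\perp:\ q\cdot z\ge0\text{ for all }q\in\Delta_c\}.
\]
We have $K_3\cap(-K_3)=\{0\}$, because $\Delta_3$ spans $\R^3$. We also have $K_1\cap K_2=\{0\}$. Indeed, the convex hull of $\Delta_1\cup\Delta_2$ is the set of probability vectors with $q_3\le\eta$, and $\nu$ lies in its relative interior.

Write $G=(p_1-p_2)^j\,G'$, where $j\ge0$ and $G'$ is not identically zero on the line $p_1=p_2$.
\begin{itemize}
\item If $j$ is even, $G'$ maps the closure of $\Omega_c$ into $K_c$ for $c=1,2$. The points $(t,t,1-2t)$ with $\max(1/\omega,1/3)<t<1/2$ lie in both closures, so $G'$ vanishes on them. This segment is nonempty because $\omega>2$.
\item If $j$ is odd, consider the points $(t,t,1-2t)$ with $0<t<1/4$, which are interior to $\Omega_3$. Near them, $G'$ lies in $K_3$ on one side of the line and in $-K_3$ on the other. So $G'$ vanishes on them.
\end{itemize}
In both cases $G'$ vanishes on a segment, hence on the whole line. This contradiction proves the claim.

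Draw $(p,q)$ according to the convex combination, and then $y$ according to $q$. We have $\Esp G_y(p)=0$ for every $G\in\mathcal V$. The choice $G_y=(\I(y=c)-\nu_c)P$ gives $\Esp[\I(y=c)P(p)]=\nu_c\Esp P(p)$. Thus $y$ has distribution $\nu$, and the three properties hold.

For the consequence, take a single input and three voters that vote $1$, $2$ and $3$. Each value of $p$ is a target, with labels drawn from the distribution of $y$ given $p$. These finitely many targets share a margin $\gamma>0$. Let $\sigma=\Esp p^{\otimes k}$. By the third property, every direction has gain zero on average over $p$. By the second, $B_\rho$ has risk above $1/2$ on average. So~\eqref{eq:cert} fails for some target.
\end{proof}

This theorem also limits what moments can reveal. Let $n\ge k$ be a common denominator of the values of $p$, and assign $np_c$ votes to each class $c$, in uniformly random order among $n$ voters. The uniform vote has risk at most $\eta$. Yet any $k$ voters are jointly independent of the label, since the probability of each pattern of their votes is a polynomial of degree at most $k$ in $p$.

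\section{Extending the Guarantees to the Multi-label Setting}
\label{sec:label}

In this section, $Y=\{0,1\}^Q$, and $\overline{B_\rho}$ takes the majority in each coordinate, with ties broken towards $1$. As in~\cite{LMRR}, a prediction is wrong as soon as one of its coordinates is. The noise may replace the whole label vector by any other.

Let $d_H$ be the Hamming distance. Expanding the first expression in~\cite[Definition~6]{LMRR} shows that the multi-label $2$-margin is
\[
\overline{M_{\rho,2}}(x,y)=\frac14-\frac12\Esp_{h\sim\rho}d_H(h(x),y).
\]

\begin{theorem}
\label{th:label}
Let $D$ have $\eta$-bounded noise with respect to $f$, where $\eta<1/2$. Suppose that some $\rho^*$ satisfies $\overline{M_{\rho^*,2}}(x,f(x))>0$ for every $x$. Then one can find $\rho$ with $\RD(\overline{B_\rho})\le\eta+\varepsilon$ at the cost given in Theorem~\ref{th:main}(a). If this margin is at least $\gamma$, the cost in Theorem~\ref{th:main}(b) applies. In both cases, the number of examples does not depend on $Q$.
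\end{theorem}
\begin{proof}
Treat each vector as one class. Since $\I(h(x)\ne y)\le d_H(h(x),y)$, we have $M_{\rho,2}\ge2\,\overline{M_{\rho,2}}$, so Theorem~\ref{th:main} applies. A vector that receives more than half of the weight wins in every coordinate. Hence $\RD(\overline{B_\rho})\le\Prob(M_{\rho,2}(x,y)\le0)$.
\end{proof}

Theorem~\ref{th:main} applies in the same way to sequences, trees and rankings. Let $d$ be any metric on $Y$, and decode by minimizing $\Esp_{h\sim\rho}d(h(x),\cdot)$. By the triangle inequality,
\[
\Esp_{h\sim\rho}\big[d(h(x),z)-d(h(x),y)\big]\ \ge\ 2M_{\rho,2}(x,y)\,d(y,z),
\]
so an output with a positive $2$-margin is the unique minimizer. The learner never has to solve this decoding problem.

We finally turn to the exact multi-label margin~\cite[Definition~5]{LMRR}, which contains a maximum. It is positive exactly when every coordinate has a strict majority for its correct value. Learning the coordinates separately then guarantees only $Q\eta+\varepsilon$. Certificates of order $Q$ remove the factor $Q$.

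\begin{theorem}
Let $D$ have $\eta$-bounded noise with respect to $f$, where $\eta<1/3$. Suppose that some $\rho^*$ has a positive multi-label margin on $(x,f(x))$ for every $x$. Then, with probability at least $1-\delta$, one can find $\rho$ with $\RD(\overline{B_\rho})\le2\eta+\varepsilon$ in time $(2n)^{O(Q)}\poly(1/(1-3\eta),1/\varepsilon,\ln(1/\delta))$.
\end{theorem}
\begin{proof}
For $J\subseteq\{1,\dots,Q\}$, let $\chi_J(y)=\prod_{j\in J}(2y_j-1)$, and write $\chi_j$ for $\chi_{\{j\}}$. As in Theorem~\ref{th:main}, we may assume that
\[
\chi_j(f(x))\Esp_{h\sim\rho^*}\chi_j(h(x))\ \ge\ \gamma=2^{-\poly(n)}\qquad\text{for all $x$ and $j$.}
\]
Take $k=Q$. For $J=\{j_1<\dots<j_r\}$, let $\Phi_J=\prod_{i\le r}\chi_{j_i}(h_i(x))$. Let $s_J=1$ if $\sigma[\Phi_J]\ge0$ and $s_J=-1$ otherwise, and let $A_J=\{y:\chi_J(y)=s_J\}$. Then $(A_J,s_J\Phi_J)$ is a test with margin $\gamma^Q$. By Lemma~\ref{lem:binary}, $g^J=\Gamma(A_J,s_J\Phi_J)$ has gain at least $\Prob(y\notin A_J\,|\,x)-\eta$.

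Let $\hat y=\overline{B_\rho}(x)$, so that $s_J=\chi_J(\hat y)$ whenever $|J|\le1$. Suppose that this equality holds for every $J$. A vector $y\neq\hat y$ lies outside exactly half of the sets $A_J$. So the average of the $2^Q$ directions $g^J$ has gain at least $\frac12\Prob(y\ne\hat y\,|\,x)-\eta$.

Otherwise, take a minimal $J$ with $s_J\ne\chi_J(\hat y)$, and take $j\in J$. Then $s_J\ne s_{J\setminus\{j\}}\,s_{\{j\}}$, so no $y$ lies in all three corresponding sets. The sum of their three directions, divided by $1-3\eta$, has gain at least $1$.

We have built a certificate for the loss $\frac12\I(\overline{B_\rho}(x)\ne y)$, of size $2^Q+3/(1-3\eta)$ and range $3\gamma^{-Q}/(1-3\eta)$. Theorem~\ref{th:ell}, with accuracy $\min(\varepsilon/10,(1-3\eta)/6)$, gives the result.
\end{proof}

\section{Conclusion and Outlooks}
\label{sec:conclu}

We have shown that weighted votes with a positive $2$-margin can be learned under bounded noise to risk $\eta+\varepsilon$, in polynomial time and for any output space. The linear margin of~\cite{LMRR} thus describes a class of multiclass, multi-label and structured problems in which the number of outputs costs nothing, either in examples or in noise tolerance.

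We do not obtain a polynomial-time algorithm for arbitrary plurality votes. Theorem~\ref{th:limit} shows that no certificate of fixed order can give one, but it is not a lower bound against all algorithms. It also remains to decide whether pairs of voters can replace triples in Theorem~\ref{th:third}, and whether $\omega$-separated targets can be learned in polynomial time for $\omega>2$ and $\eta\ge1/3$.

\end{document}
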